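\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Expl}{\mathrm{Exploration}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\OMD}{\mathrm{OMD}}

\title{A Short Regret Proof for Efficient Online Reinforcement Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear MDPs with adversarial costs, unknown dynamics and bandit feedback, where Sherman, Koren and Mansour proved that $\widetilde O(K^{6/7})$ regret over $K$ episodes is attainable in polynomial time. We give an elementary proof of this guarantee in about two pages. It analyzes a simpler policy optimization algorithm, which runs exponential weights on linear combinations of truncated returns. The proof needs no exploration bonus, covariance estimate, confidence set or covering number. It yields the stronger bound $\widetilde O(dH^{5/2}K^{2/3})$ for every $K$, where $d$ is the feature dimension and $H$ is the horizon.
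\end{abstract}

\section{Introduction}

A reinforcement learning agent in a large environment has to generalize between states, and often has to cope with costs that change over time. The linear MDP \citep{jin2020} with adversarial costs is a standard model for these two demands. It is hardest when the dynamics are unknown and the agent sees only the costs on its own trajectory. \citet{luo2021} obtained the first sublinear regret bound in this case, $\widetilde O(K^{14/15})$. The main result of \citet[Theorem~1]{sherman2023} is a computationally efficient policy optimization algorithm that, for $K=\Omega((d\log d)^2)$, guarantees
\begin{equation}\label{eq:skm}
\E[\Reg]=\widetilde O\big(dH^2K^{6/7}+d^{3/2}H^4K^{5/7}\big).
\end{equation}

Their proof is a chain of corrections. Action values are estimated through matrix geometric resampling, and a bonus offsets the error of these estimates. The bonus is propagated by least squares value backups, whose error calls for a second bonus. That bonus is in turn justified by uniform concentration over a class of value functions. Later works improve the rate by adding further tools. The aim of this paper is to reach \eqref{eq:skm} without any of this machinery.

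\paragraph{Contributions.}
Under the assumptions of \citet{sherman2023}, we show that an efficient policy optimization algorithm has expected regret $\widetilde O(dH^{5/2}K^{2/3})$ for all $K\ge1$. The exponents of $d$, $H$ and $K$ are all smaller than in the second term of \eqref{eq:skm}, so their guarantee follows in every parameter regime. The simplification comes from changing the algorithm, and we make no claim about their particular procedure, PO-LSBE. Besides the textbook analysis of exponential weights, the proof consists of one telescoping sum, one use of Cramer's rule and one conditional expectation. The result also extends to adversaries that observe the agent's policies.

\paragraph{Overview of techniques.}
We hold the policy fixed during a block of episodes, and then split the block at random into $H$ groups, one per time step. A state-action pair is \emph{covered} at step $h$ if its feature is a combination, with small coefficients, of the step-$h$ features seen in group $h$. We estimate its action value by the same combination of that group's returns. Uncovered pairs get value zero, and every return is cut at the first uncovered pair it meets.

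With nonnegative losses, this cut is optimistic on every sample path. The estimates are bounded by construction, and they are exactly unbiased for the truncated action values. The cost of truncation is governed by the probability that a fresh feature is not covered by $n$ independent copies of itself. This is $O(d/n)$ by symmetry.

\subsection{Additional Related Work}

\paragraph{Adversarial linear MDPs with bandit feedback.}
Concurrently with \citet{sherman2023}, \citet{dai2023} obtained $\widetilde O(K^{8/9})$ regret. \citet{liu2024} reached $\widetilde O(K^{3/4})$ efficiently, by combining the least squares bonus evaluation with an initial exploration phase, dilated bonuses, covariance concentration and a log-determinant regularizer. Three recent papers attain the optimal $\widetilde O(\sqrt K)$ rate efficiently. \citet{liu2026} run continuous exponential weights with an approximate separation oracle built on optimistic value iteration. \citet{kulkarni2026} combine matrix geometric resampling with rejection sampling and a delayed feedback analysis. \citet{levy2026} use self-normalized block estimates. All three rates are better than ours in $K$; our contribution is the short proof.

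\paragraph{Truncated returns and self-normalization.}
The work closest to ours is that of \citet{levy2026}, where two of the ideas we use already appear. They cut returns at the first unestimated state. They also observe that under a frozen policy, exchangeability makes a self-normalized estimate nearly unbiased even though the costs vary. Their tabular algorithm selects the states to estimate from the visit counts of an earlier period. Its analysis therefore needs a high probability link between those counts and the current occupancies, in addition to bounds on policy drift and on the resulting bias. Their linear algorithm replaces counts and states by Gram matrices and feature regions.

In our algorithm, a single sample both decides coverage and supplies the estimate, and the split by time step keeps this from creating bias. As a result, no empirical quantity ever has to be shown close to its expectation.

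\paragraph{Other antecedents.}
Optimism outside a known region goes back to \citet{kearns2002} and \citet{brafman2002}; see \citet{agarwal2020} and \citet{cassel2024} for related devices in linear MDPs. Running an experts algorithm at every state is due to \citet{evendar2009}. Our telescoping step is the value difference argument of \citet{cai2020} and \citet{shani2020}. Maximum volume bases, and the estimation of a block's average cost from randomly placed samples, appear in \citet{awerbuch2008}. The leave-one-out argument is classical \citep[e.g.,][]{haussler1994}. Finally, \citet{sherman2023} also partition their blocks, into two halves, to obtain independence.

\section{Problem Setup}

\paragraph{Episodic MDPs.}
The environment has a measurable state space $\mathcal S$, a set of $A\ge2$ actions, a horizon $H$, an initial state $s_1$ and transition kernels $P_1,\dots,P_{H-1}$. A \emph{rollout} of a policy $\pi$ is a sequence $(s_h,a_h)_{h=1}^H$ with $a_h\sim\pi_h(\cdot|s_h)$ and $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. We write $P_hV(s,a)=\E_{s'\sim P_h(\cdot|s,a)}V(s')$ for $h<H$, and $P_HV=0$.

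\paragraph{Linear MDPs with adversarial costs.}
In episode $k\in[K]$, the agent chooses a policy $\pi^k$ and generates a rollout $(s_h^k,a_h^k)_{h=1}^H$. It observes this rollout and the losses $\ell_h^k(s_h^k,a_h^k)$ along it.

\begin{assumption}\label{as:linear}
There are a known map $\phi$ into $\R^d$, unknown vectors of signed measures $\psi_h=(\psi_{h,1},\dots,\psi_{h,d})$, and unknown $c_h^k\in\R^d$, such that
\[
P_h(\cdot|s,a)=\phi(s,a)^\top\psi_h(\cdot),\qquad
\ell_h^k(s,a)=\phi(s,a)^\top c_h^k\in[-1,1].
\]
Moreover, $\|\phi(s,a)\|_2\le1$, $\|c_h^k\|_2\le\sqrt d$, and $\|\int f\,\mathrm d\psi_h\|_2\le\sqrt d$ whenever $\|f\|_\infty\le1$.
\end{assumption}

As in \citet{sherman2023}, the losses are fixed in advance by an oblivious adversary. Section~\ref{sec:ext} relaxes this.

\paragraph{Learning objective.}
Let $V^\pi(\ell)$ be the expectation of $\sum_h\ell_h(s_h,a_h)$ over a rollout of $\pi$, and let $\pi^\star$ minimize $\sum_kV^\pi(\ell^k)$. The regret is
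\begin{equation}\label{eq:regret}
\Reg=\sum_{k=1}^K\big(V^{\pi^k}(\ell^k)-V^{\pi^\star}(\ell^k)\big).
\end{equation}

\paragraph{Normalization and notation.}
From now on we replace every loss $\ell$ by $(1+\ell)/2$. The losses then lie in $[0,1]$, and the sum in \eqref{eq:regret} becomes $\frac12\Reg$. Set
\[
x(s,a)=(\phi(s,a),1)\in\R^D,\qquad D=d+1.
\]
The new losses are linear in $x(s,a)$, and so is $P_hV(s,a)$ for every bounded measurable $V$. We write $d_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$ and also for its state marginal, and we set $d_h^\star=d_h^{\pi^\star}$. The notation $\widetilde O$ hides constants and logarithms of $d,H,K,A$.

\section{Algorithm and Main Result}

Algorithm~\ref{alg:main}, Policy Optimization with Truncated Returns (PO-TR), repeats four steps: (1) play the current policy for a block; (2) decide which pairs are covered; (3) estimate their action values from truncated returns; (4) update the policy by exponential weights.

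\paragraph{Coverage.}
We say that $x_1,\dots,x_n\in\R^D$ \emph{cover} $x\in\R^D$ if
\begin{equation}\label{eq:cover}
x=\sum_{i=1}^nw_ix_i\quad\text{for some $w\in\R^n$ with }\|w\|_1\le D.
\end{equation}
In that case, the \emph{weights} of $x$ are one such $w$, selected by a fixed measurable rule that sees only $x,x_1,\dots,x_n$, such as a deterministic linear programming solver. If $x$ is not covered, its weights are $w=0$.

\paragraph{Randomly partitioned blocking.}
Given an integer $n\ge1$, let $\tau=nH$ and $J=\lfloor K/\tau\rfloor$. Block $j\in[J]$ is $T_j=\{(j-1)\tau+1,\dots,j\tau\}$. Once it has been played, its episodes are randomly relabelled by the pairs $(h,i)\in[H]\times[n]$. The rollout labelled $(h,i)$ contributes to coverage only through its state-action pair at step $h$, which we call its \emph{anchor}.

\begin{algorithm}[ht]
\caption{PO-TR}\label{alg:main}
\begin{algorithmic}
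\STATE \textbf{input:} $n,\eta$
\FOR{$j=1,\dots,J$}
\STATE In all episodes of $T_j$, play $\pi_h^{(j)}(a|s)\propto\exp\big(-\eta\sum_{m<j}\widehat Q_h^m(s,a)\big)$.
\STATE Draw an independent, uniformly random bijection $\sigma\colon[H]\times[n]\to T_j$.
\STATE For all $h,i$, set $z_{h,i}=\big(s_h^{\sigma(h,i)},a_h^{\sigma(h,i)}\big)$ and $x_{h,i}=x(z_{h,i})$.
\STATE Let $\chi_h^j(s,a)\in\{0,1\}$ indicate whether $x_{h,1},\dots,x_{h,n}$ cover $x(s,a)$, and let $w_h(s,a)\in\R^n$ be the corresponding weights.
\STATE For all $h,i$, with $k=\sigma(h,i)$, compute the truncated return
\begin{equation}\label{eq:return}
G_{h,i}=\sum_{t=h}^H\ell_t^k(s_t^k,a_t^k)\prod_{u=h+1}^t\chi_u^j(s_u^k,a_u^k).
\end{equation}
\STATE Define $\widehat Q_h^j(s,a)=\sum_{i=1}^nw_{h,i}(s,a)\,G_{h,i}$.
\ENDFOR
\STATE Play the uniform policy in the remaining $K-J\tau<\tau$ episodes.
\end{algorithmic}
\end{algorithm}

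Since $0\le G_{h,i}\le H$, we always have $|\widehat Q_h^j(s,a)|\le B$, where $B=DH$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:linear}, for every $K\ge1$, Algorithm~\ref{alg:main} with $n=\lceil K^{1/3}\rceil$ and $\eta=B^{-1}\sqrt{2\tau\log(A)/K}$ satisfies
\[
\E[\Reg]\le4(d+1)H^2K^{2/3}\big(1+\sqrt{H\log A}\big).
\]
In particular, $\E[\Reg]=\widetilde O\big(dH^2K^{6/7}+d^{3/2}H^4K^{5/7}\big)$.
\end{theorem}

\subsection{Computational Efficiency}

The agent stores the vectors $x_{h,i}$ and the numbers $G_{h,i}$ of each block, and evaluates functions only at states it visits. One evaluation of $\chi_h^j(s,a)$ or $\widehat Q_h^j(s,a)$ amounts to solving \eqref{eq:cover}, which is a linear program with $2n$ nonnegative variables and $D+1$ constraints. Choosing an action takes at most $AJ$ evaluations, and computing a return takes at most $H$. The whole run thus solves at most $KH(AJ+1)$ such programs, and takes polynomial time regardless of the size of $\mathcal S$.

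\section{Two Extensions}\label{sec:ext}

Neither result in this section is needed for Theorem~\ref{thm:main}. Both are proved in Appendix~\ref{app:ext}.

\citet{sherman2023} remark that one may also allow a randomized adversary that sees the agent's policies but not its rollouts. The benchmark $\pi^\star$ is then random. In our analysis this costs only a logarithmic factor.

\begin{theorem}\label{thm:adaptive}
Suppose that $\ell^k$ is a function of $\pi^1,\dots,\pi^k$ and of an independent random seed. With the parameters of Theorem~\ref{thm:main}, the regret against the best policy in hindsight satisfies
\[
\E[\Reg]\le4(d+1)H^2K^{2/3}\Big(1+3\sqrt{H\log(Ad^{3/2})}\Big).
\]
\end{theorem}

Linear programming can also be avoided. Let $X$ be the matrix with columns $x_1,\dots,x_n$, and let $X^+$ be its pseudoinverse. The \emph{least squares version} of PO-TR declares $x$ covered if $w=X^+x$ satisfies $Xw=x$ and $\|w\|_2\le1$, and in that case uses $w$ as the weights. On covered pairs, $\widehat Q_h^j$ is then the ordinary least squares fit to the truncated returns.

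\begin{theorem}\label{thm:ls}
Run the least squares version with $n=\lceil K^{1/4}\rceil$, $B=H\sqrt n$ and $\eta=B^{-1}\sqrt{2\tau\log(A)/K}$. Against either adversary, $\E[\Reg]=\widetilde O(dH^{5/2}K^{3/4})$, and \eqref{eq:skm} holds.
\end{theorem}

\section{Analysis}\label{sec:analysis}

This section contains the complete proof of Theorem~\ref{thm:main}. Let $\bar\ell^j=\frac1\tau\sum_{k\in T_j}\ell^k$ be the average loss of block $j$. Define the \emph{truncated value functions} by $V_{H+1}^j=0$ and
\begin{equation}\label{eq:bellman}
Q_h^j=\chi_h^j\cdot\big(\bar\ell_h^j+P_hV_{h+1}^j\big),\qquad
V_h^j(s)=\big\langle\pi_h^{(j)}(\cdot|s),Q_h^j(s,\cdot)\big\rangle.
\end{equation}
Thus $V_h^j(s)$ is the expected loss of $\pi^{(j)}$ under $\bar\ell^j$, starting from $s$ at step $h$ and stopping just before the first uncovered pair.

Losses are nonnegative, so $Q_h^j\le\bar\ell_h^j+P_hV_{h+1}^j$ everywhere. Telescoping along a rollout of $\pi^\star$ therefore gives
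\begin{align*}
V_1^j(s_1)-V^{\pi^\star}(\bar\ell^j)
&=\sum_{h=1}^H\E_{(s,a)\sim d_h^\star}\big[V_h^j(s)-P_hV_{h+1}^j(s,a)-\bar\ell_h^j(s,a)\big]\\
&\le\sum_{h=1}^H\E_{s\sim d_h^\star}\big\langle Q_h^j(s,\cdot),\pi_h^{(j)}(\cdot|s)-\pi_h^\star(\cdot|s)\big\rangle.
\end{align*}
Block $j$ contributes $\tau\big(V^{\pi^{(j)}}(\bar\ell^j)-V^{\pi^\star}(\bar\ell^j)\big)$ to $\frac12\Reg$, and the leftover episodes contribute at most $\tau H$. Hence, on every sample path,
\begin{align}
\tfrac12\Reg\le\tau H
&+\underbrace{\tau\sum_{j}\big(V^{\pi^{(j)}}(\bar\ell^j)-V_1^j(s_1)\big)}_{\Expl}\nonumber\\
&+\underbrace{\tau\sum_{j,h}\E_{s\sim d_h^\star}\big\langle Q_h^j(s,\cdot)-\widehat Q_h^j(s,\cdot),\pi_h^{(j)}(\cdot|s)-\pi_h^\star(\cdot|s)\big\rangle}_{\Bias}\nonumber\\
&+\underbrace{\tau\sum_{j,h}\E_{s\sim d_h^\star}\big\langle\widehat Q_h^j(s,\cdot),\pi_h^{(j)}(\cdot|s)-\pi_h^\star(\cdot|s)\big\rangle}_{\OMD}.\label{eq:decomp}
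\end{align}

Let $\F_j$ be the history before block $j$. It determines $\pi^{(j)}$ and the loss functions of the block. A rollout consists of states and actions only, so its law does not depend on the losses. Given $\F_j$, the rollouts of the block are therefore i.i.d., and their joint law is unchanged by any fixed relabelling. Writing $\xi_{h,i}$ for the rollout of episode $\sigma(h,i)$, we conclude that
\begin{equation}\label{eq:indep}
\text{given $\F_j$, the $\xi_{h,i}$ are i.i.d.\ rollouts of $\pi^{(j)}$, jointly independent of $\sigma$.}
\end{equation}

\paragraph{Bounding the exploration term.}
We first show that a fresh feature is rarely uncovered, whatever its distribution.

\begin{lemma}\label{lem:cover}
If $x_0,\dots,x_n\in\R^D$ are i.i.d., then $x_1,\dots,x_n$ fail to cover $x_0$ with probability at most $D/(n+1)$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to show that among any $n+1$ vectors, at most $D$ are not covered by the others. This is clear if all the vectors are zero. Otherwise, identify their span with $\R^r$, where $1\le r\le D$, and choose $r$ of them whose determinant has the largest absolute value. By Cramer's rule, each remaining vector is a combination of these $r$ with coefficients in $[-1,1]$, so it is covered.
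\end{proof}

Truncation changes the loss of a rollout by at most $H$, and only if the rollout meets an uncovered pair. By a union bound over the steps,
\[
V^{\pi^{(j)}}(\bar\ell^j)-V_1^j(s_1)\le H\sum_{h=1}^H\Pr_{(s,a)\sim d_h^{\pi^{(j)}}}\big[\chi_h^j(s,a)=0\big].
\]
By \eqref{eq:indep}, given $\F_j$ the anchors $z_{h,1},\dots,z_{h,n}$ are i.i.d.\ from this same distribution $d_h^{\pi^{(j)}}$. Lemma~\ref{lem:cover} thus bounds the expectation of each probability by $D/(n+1)$. Since $\tau J\le K$,
\begin{equation}\label{eq:expl}
\E[\Expl]\le DH^2K/n.
\end{equation}

\paragraph{Bounding the bias term.}
Let $\G_j$ be generated by $\F_j$ and the array of anchors $(z_{h,i})_{h,i}$ of block $j$. It does not include $\sigma$. It determines the indicators $\chi^j$ and the weights, and hence also $Q^j$ and $V^j$.

\begin{lemma}\label{lem:unbiased}
For all $j,h,s,a$, we have $\E\big[\widehat Q_h^j(s,a)\mid\G_j\big]=Q_h^j(s,a)$.
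\end{lemma}

\begin{proof}
We compute the mean of $G_{h,i}$ in two stages. First condition on $\F_j$ and all the relabelled rollouts. This fixes everything in \eqref{eq:return} except the loss function $\ell^{\sigma(h,i)}$. By \eqref{eq:indep}, $\sigma(h,i)$ is still uniform on $T_j$, so averaging over it replaces this loss function by $\bar\ell^j$.

Next condition on $\G_j$ only, which still fixes $\chi^j$. Every anchor other than $z_{h,i}$ belongs to a rollout independent of $\xi_{h,i}$. By the Markov property, $\xi_{h,i}$ therefore continues from $z_{h,i}$ as a rollout of $\pi^{(j)}$. Comparing \eqref{eq:return} with \eqref{eq:bellman},
\[
\E[G_{h,i}\mid\G_j]=\big(\bar\ell_h^j+P_hV_{h+1}^j\big)(z_{h,i}).
\]
Since the MDP is linear, $\bar\ell_h^j+P_hV_{h+1}^j=x(\cdot,\cdot)^\top q$ for some $q\in\R^D$ determined by $\G_j$. By the definition of the weights,
\[
\E\big[\widehat Q_h^j(s,a)\mid\G_j\big]
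=\sum_{i=1}^nw_{h,i}(s,a)\,x_{h,i}^\top q
=\chi_h^j(s,a)\,x(s,a)^\top q=Q_h^j(s,a).\qedhere
\]
\end{proof}

The benchmark $\pi^\star$ is deterministic and $\pi^{(j)}$ is determined by $\G_j$. Lemma~\ref{lem:unbiased} and Fubini's theorem therefore give
\begin{equation}\label{eq:bias}
\E[\Bias]=0.
\end{equation}

\paragraph{Bounding the OMD term.}
This is the usual analysis of exponential weights \citep{cesa2006}. It uses Hoeffding's lemma \citep{hoeffding1963}: if $Y$ lies in an interval of length $b$, then $\log\E e^{\lambda Y}\le\lambda\E Y+\lambda^2b^2/8$ for all $\lambda\in\R$.

Fix $h,s$, and put $g_j=\widehat Q_h^j(s,\cdot)\in[-B,B]^A$, $p_j=\pi_h^{(j)}(\cdot|s)$ and $Z_j=\sum_a\exp\big(-\eta\sum_{m<j}g_m(a)\big)$. Then $Z_1=A$ and $Z_{j+1}/Z_j=\E_{a\sim p_j}e^{-\eta g_j(a)}$. So for every action $a$,
\[
-\eta\sum_jg_j(a)\le\log Z_{J+1}\le\log A-\eta\sum_j\langle g_j,p_j\rangle+\frac{\eta^2B^2J}{2}.
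\]
Rearrange, average over $(s,a)\sim d_h^\star$, and sum over $h$. With $\tau J\le K$ and our choice of $\eta$, this gives
\begin{equation}\label{eq:omd}
\OMD\le H\Big(\frac{\tau\log A}{\eta}+\frac{\eta B^2K}{2}\Big)=BH\sqrt{2\tau K\log A}.
\end{equation}

\paragraph{Concluding the proof.}
Insert \eqref{eq:expl}, \eqref{eq:bias} and \eqref{eq:omd} into \eqref{eq:decomp}, and recall that $\tau=nH$ and $B=DH$:
\[
\tfrac12\E[\Reg]\le nH^2+\frac{DH^2K}{n}+DH^2\sqrt{2nHK\log A}.
\]
We have $K^{1/3}\le n\le2K^{1/3}$ and $D\ge2$. Each of the first two terms is therefore at most $DH^2K^{2/3}$, and the third is at most $2DH^2K^{2/3}\sqrt{H\log A}$. This proves the first bound of Theorem~\ref{thm:main}. The second follows because $dH^{5/2}K^{2/3}\le d^{3/2}H^4K^{5/7}$.\qed

\appendix

\section{Proofs of the Extensions}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Condition on the adversary's seed. The policy is constant within a block, so $\F_j$ still determines all the loss functions of block $j$. Every step of Section~\ref{sec:analysis} therefore remains valid except \eqref{eq:bias}, which used that $\pi^\star$ is deterministic.

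To replace it, let $e_a$ be the point mass on action $a$, and write $\Bias=\tau\sum_h\E_{(s,a)\sim d_h^\star}M_h(s,a)$, where
\[
M_h(s,a)=\sum_{j=1}^J\big\langle Q_h^j(s,\cdot)-\widehat Q_h^j(s,\cdot),\pi_h^{(j)}(\cdot|s)-e_a\big\rangle.
\]
Given $\G_j$, the earlier summands are fixed, while the $j$th has mean zero by Lemma~\ref{lem:unbiased} and lies in an interval of length $4B$. Applying Hoeffding's lemma $J$ times gives $\E e^{\lambda M_h(s,a)}\le e^{2\lambda^2B^2K/\tau}$ for all fixed $s,a$ and $\lambda>0$.

Let $\mu_1$ be the point mass at $s_1$, and let $\mu_{h+1}=\sum_{i=1}^d|\psi_{h,i}|$ be the sum of the total variation measures. By Assumption~\ref{as:linear}, each $|\psi_{h,i}|$ has mass at most $\sqrt d$, and $P_h(\cdot|s,a)\le\mu_{h+1}$ for all $s,a$. So the fixed measure $\mu_h$ has mass at most $d^{3/2}$, and it bounds the step-$h$ state distribution of every policy. Put $L=\log(Ad^{3/2})$. By Jensen's inequality,
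\[
\E\Big[\E_{(s,a)\sim d_h^\star}M_h(s,a)\Big]
\le\frac1\lambda\log\E\int\sum_ae^{\lambda M_h(s,a)}\,\mathrm d\mu_h(s)
\le\frac L\lambda+\frac{2\lambda B^2K}{\tau}.
\]
Optimizing $\lambda$ yields $\E[\Bias]\le2BH\sqrt{2\tau KL}$. Together with \eqref{eq:omd},
\begin{equation}\label{eq:adaptive}
\E[\Bias+\OMD]\le3BH\sqrt{2\tau KL}.
\end{equation}
The concluding calculation of Section~\ref{sec:analysis} now applies with $3\sqrt L$ in place of $\sqrt{\log A}$.\qed

\subsection{Proof of Theorem~\ref{thm:ls}}

The least squares weights satisfy $\|w\|_1\le\sqrt n$, so $|\widehat Q_h^j|\le H\sqrt n=B$. They still reproduce covered features and vanish on uncovered ones, so Lemma~\ref{lem:unbiased} holds. Only Lemma~\ref{lem:cover} needs a substitute, and we show that it holds with $2D$ in place of $D$.

The pseudoinverse gives the solution of least norm, so a vector is covered whenever it has some representation with $\|w\|_2\le1$. Let $Y$ have columns $x_0,\dots,x_n$, and let $\Pi$ be the orthogonal projection onto its row space. From $Y\Pi=Y$ and $\Pi^\top\Pi=\Pi$ we get
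\[
(1-\Pi_{ii})\,x_i=\sum_{m\ne i}\Pi_{mi}\,x_m,\qquad
\sum_{m\ne i}\Pi_{mi}^2=\Pi_{ii}(1-\Pi_{ii}).
\]
If $\Pi_{ii}\le\frac12$, then the other vectors represent $x_i$ with $\|w\|_2^2=\Pi_{ii}/(1-\Pi_{ii})\le1$. The diagonal entries of $\Pi$ are nonnegative and sum to at most $D$, so at most $2D$ of them exceed $\frac12$. Symmetry gives the claimed probability $2D/(n+1)$.

Using \eqref{eq:decomp} and \eqref{eq:adaptive}, we obtain against either adversary
\[
\tfrac12\E[\Reg]\le nH^2+\frac{2DH^2K}{n}+3nH^2\sqrt{2HKL}
=\widetilde O\big(dH^{5/2}K^{3/4}\big).
\]
Finally, let $u=dH^2K^{6/7}$ and $v=d^{3/2}H^4K^{5/7}$. Then $dH^{5/2}K^{3/4}\le u^{1/4}v^{3/4}\le u+v$, which gives \eqref{eq:skm}.\qed

\end{document}
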